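# A Short Proof of the Linear Convergence of Iterative Waterfilling under Symmetric or Weak Crosstalk

Claude

*Autonomous unpublished manuscript*

Luo and Pang showed that the sequential iterative waterfilling algorithm (IWFA) converges linearly to a Nash equilibrium of the DSL power control game in two cases: when the crosstalk coefficients are symmetric, and when they satisfy a spectral radius condition. We give an elementary, self-contained proof of both statements, for any number of users and with spectral masks allowed. The main simplification is in the symmetric case, which originally rested on the Luo–Tseng error bound theory for nonconvex quadratic programs. We compare each iterate with a cluster point of the iterates that have the same empty and saturated tones. The linear rate then follows from a scalar inequality for eigenvalues. The argument also gives an explicit asymptotic convergence factor that depends only on the crosstalk coefficients.

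## 1. INTRODUCTION

Digital subscriber lines (DSL) in a common cable disturb one another through crosstalk, so the best power allocation for one user depends on those of the others. In the IWFA of Yu et al. [1], the users take turns maximizing their own rates against the interference they currently measure. The main result of Luo and Pang [2, Corollary 1 and Theorem 2] is that this process converges linearly if the crosstalk is symmetric, however strong, or if a certain nonnegative matrix $\Upsilon$ has spectral radius less than one.

The symmetric case is the difficult one. Here the IWFA is block coordinate descent for a quadratic function, which may be nonconvex and may have a continuum of stationary points. Luo and Pang identify this function and then quote a theorem of Luo and Tseng [3]. That theorem depends on an error bound for the distance to the stationary set [4]. A later route goes through the Kurdyka–Łojasiewicz (KL) inequality. One first establishes the exponent $1/2$, which Li and Pong [5] deduce from the same error bound, and then applies general theorems on the convergence [6] and rate [7] of descent sequences.

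This paper proves the full convergence result by neither route. We sort the iterates into finitely many classes according to their active constraints, and expand the quadratic function about a cluster point of each infinite class. The constant term is then automatically the limiting cost, and the linear term vanishes. The quadratic term is bounded by a multiple of the squared length of the last step. No distance to an equilibrium has to be estimated along the way.

Several ingredients come from earlier work. The quadratic function, the linear optimality condition and the matrix $\Upsilon$ are from [2]. Combining a descent estimate with a bound on the remaining cost is the scheme of [3, 4]. Our eigenvalue estimate is the quadratic case of the Polyak–Łojasiewicz inequality [8]; see [9] for indefinite Hessians. Projecting gradients onto strata is an established technique [10]. Its closest use known to us is by Chen et al. [11], who obtain KL exponents on the sphere by working face by face. Forti et al. [12] used Łojasiewicz exponents to prove exponential convergence of continuous-time dynamics for nonconvex quadratic programs. For convex quadratics on a box, Gladin and Ibodova [13] obtain factors of the same form as ours, using Hoffman's bound in the general singular case. Our contribution is the choice of comparison point, which lets the elementary ingredients give the theorem directly.

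Section 2 describes the game and derives the one inequality on which both cases rest. Section 3 proves convergence, first for symmetric and then for asymmetric interferences. The asymmetric proof is the known contraction argument [2, 14], arranged to need no preliminary results on equilibria. Section 4 concludes. The separate result of [2] on Lemke's method plays no part in the convergence theorem and is not treated.

## 2. LINEAR FORMULATION

The model is that of [2], with $m$ users and $n$ tones. Its data are noise powers $\sigma^i_k>0$, crosstalk coefficients $\alpha^{ij}_k\ge 0$ with $\alpha^{ii}_k=1$, masks $0<\mathrm{CAP}^i_k\le\infty$, and budgets satisfying

$$0<P^i_{\max}<\sum_{k=1}^n \mathrm{CAP}^i_k. \tag{1}$$

User $i$ chooses $p^i$ in the set

$$\mathcal P^i\equiv\Big\{x\in\mathbb R^n \;\Big|\; 0\le x_k\le \mathrm{CAP}^i_k\ \ \forall k,\quad \sum_k x_k\le P^i_{\max}\Big\}$$

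so as to maximize the rate

$$\sum_{k=1}^n\log\Big(1+\frac{p^i_k}{\sigma^i_k+\sum_{j\ne i}\alpha^{ij}_kp^j_k}\Big). \tag{2}$$

A tuple $p=(p^i)_{i=1}^m$ is a Nash equilibrium if each $p^i$ is optimal given the others. Let $\widehat{\mathcal P}^i$ consist of the points of $\mathcal P^i$ that spend the whole budget. The set $X\equiv\prod_i\widehat{\mathcal P}^i$ is compact. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

The following description of waterfilling is known [2, 14]. We include a direct proof.

**Proposition 1.** *Assume* (1), *and let $a\in\mathbb R^n$ have positive entries. The function $y\mapsto\sum_k\log(1+y_k/a_k)$ has a unique maximizer $x$ on $\mathcal P^i$. It lies in $\widehat{\mathcal P}^i$ and satisfies*

$$(y-x)^T(a+x)\ge0\quad\forall y\in\widehat{\mathcal P}^i. \tag{3}$$

*Proof.* By (1) and the intermediate value theorem, there is a water level $\mu>0$ for which the numbers $x_k\equiv\min\{\mathrm{CAP}^i_k,\max\{0,\mu-a_k\}\}$ sum to $P^i_{\max}$. If $a_k+x_k>\mu$ then $x_k=0$, and if $a_k+x_k<\mu$ then $x_k=\mathrm{CAP}^i_k$. Hence

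$$(y_k-x_k)(a_k+x_k-\mu)\ge0\quad\forall y\in\mathcal P^i,\ \forall k. \tag{4}$$

Summing over $k$ gives (3). For $y\in\mathcal P^i$, the bound $\log t\le t-1$, followed by (4) divided by $\mu(a_k+x_k)$, gives

$$\sum_k\log\frac{a_k+y_k}{a_k+x_k}\le\sum_k\frac{y_k-x_k}{a_k+x_k}\le\sum_k\frac{y_k-x_k}{\mu}\le0 .$$

The first inequality is strict unless $y=x$, so $x$ is the unique maximizer. □

In one sweep of the IWFA, users $1,\dots,m$ successively replace their power vectors by the maximizers of (2). Denote the result of a sweep from $p$ by $T(p)$. Each update is the unique maximizer of a jointly continuous function on a fixed compact set. Thus $T$ is continuous, and its fixed points are exactly the Nash equilibria. The iterates are $p^\nu=T(p^{\nu-1})$. One sweep takes any feasible tuple into $X$, so all equilibria lie in $X$ and we may assume that $p^0\in X$.

Let $M$ be the block matrix with blocks $M^{ij}\equiv\mathrm{Diag}(\alpha^{ij}_k)_{k=1}^n$. Write

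$$M=I+L+U,$$

where $L$ and $U$ are strictly lower and strictly upper block triangular, and put $\sigma\equiv(\sigma^i)_{i=1}^m$. During the sweep from $p$ to $q=T(p)$, user $i$ sees the noise plus interference $a=(\sigma+Lq+Up)^i$. So (3) becomes

$$(y^i-q^i)^T(\sigma+q+Lq+Up)^i\ge0\quad\forall y\in X,\ \forall i. \tag{5}$$

## 3. CONVERGENCE ANALYSIS

### Symmetric interferences

Let $\alpha^{ij}_k=\alpha^{ji}_k$ for all $i,j,k$. Then $L=U^T$, and the function

$$g(p)\equiv\tfrac12p^TMp+\sigma^Tp$$

has gradient $\sigma+Mp$.

For a set $S$ of pairs $(i,k)$, let $V_S$ be the space of power transfers within $S$:

$$V_S\equiv\Big\{v\in\mathbb R^{mn}\;\Big|\; v^i_k=0\ \ \forall (i,k)\notin S,\quad \sum_k v^i_k=0\ \ \forall i\Big\}.$$

Let $\Pi_S$ be the orthogonal projector onto $V_S$. There are finitely many symmetric matrices $\Pi_SM\Pi_S$, so we can fix $\lambda>0$ such that none of them has an eigenvalue in $(0,\lambda)$. Zero and negative eigenvalues are allowed. Put

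$$\theta\equiv\frac{\|U\|^2}{\lambda+\|U\|^2}<1 .$$

**Theorem 1.** *Assume* (1) *and $\alpha^{ij}_k=\alpha^{ji}_k$ for all $i,j,k$. From any $p^0\in X$, the IWFA converges to a Nash equilibrium $p^*$, and $g(p^\nu)$ is nonincreasing. There is a constant $C$ such that, for all sufficiently large $\nu$,*

$$g(p^\nu)-g(p^*)\le\theta\,\big(g(p^{\nu-1})-g(p^*)\big),\qquad \|p^\nu-p^*\|\le C\,\theta^{\nu/2}. \tag{6}$$

*Proof.* Let $d^\nu\equiv p^\nu-p^{\nu-1}$. Summing (5) over the users gives

$$(y-p^\nu)^T\big(\nabla g(p^\nu)-Ud^\nu\big)\ge0\quad\forall y\in X. \tag{7}$$

Expand $g$ about $p^\nu$, use $M=I+U+U^T$, and take $y=p^{\nu-1}$ in (7):

$$g(p^{\nu-1})-g(p^\nu)=\tfrac12\|d^\nu\|^2-(d^\nu)^T\big(\nabla g(p^\nu)-Ud^\nu\big)\ge\tfrac12\|d^\nu\|^2. \tag{8}$$

Since $X$ is compact, $g(p^\nu)$ decreases to a finite limit $g_\infty$, and $d^\nu\to0$. Put $\delta_\nu\equiv g(p^\nu)-g_\infty\ge0$.

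The *pattern* of an iterate records, for each coordinate, whether it is zero, equal to its mask, or strictly in between. Fix a pattern that occurs for an infinite set $N$ of indices $\nu\ge1$. Let $S$ be its set of in-between coordinates, and write $\Pi\equiv\Pi_S$ and $H\equiv\Pi M\Pi$. If $\nu\in N$ and $v\in V_S$, then $y=p^\nu\pm\varepsilon v$ lies in $X$ for small $\varepsilon>0$. So (7) gives

$$\Pi\nabla g(p^\nu)=\Pi Ud^\nu\quad\forall\nu\in N. \tag{9}$$

Let $\bar p$ be any cluster point of $\{p^\nu\}_{\nu\in N}$. Then $g(\bar p)=g_\infty$, and $\Pi\nabla g(\bar p)=0$ by (9). Two iterates with this pattern differ by an element of the closed set $V_S$. Hence, for every $\nu\in N$, the vector $z\equiv p^\nu-\bar p$ lies in $V_S$. Expanding $g$ and $\nabla g$ about $\bar p$, we obtain

$$\delta_\nu=\tfrac12z^THz,\qquad Hz=\Pi\nabla g(p^\nu)=\Pi Ud^\nu. \tag{10}$$

Every eigenvalue $h$ of $H$ satisfies $h\le h^2/\lambda$, because $h\le0$ or $h\ge\lambda$. Therefore $z^THz\le\|Hz\|^2/\lambda$, and (10) and (8) yield

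$$\delta_\nu\le\frac{\|U\|^2}{2\lambda}\|d^\nu\|^2\le\frac{\|U\|^2}{\lambda}(\delta_{\nu-1}-\delta_\nu). \tag{11}$$

That is, $\delta_\nu\le\theta\delta_{\nu-1}$.

There are finitely many patterns, so every sufficiently late iterate has a pattern that occurs infinitely often. Thus $\delta_\nu\le\theta\delta_{\nu-1}$ for all large $\nu$. By (8),

$$\|d^{\nu+1}\|\le\sqrt{2\delta_\nu}=O(\theta^{\nu/2}).$$

Summing this geometric bound shows that $p^\nu$ converges to some $p^*\in X$ and that (6) holds. Since $T$ is continuous, $T(p^*)=p^*$. □

Theorem 1 contains [2, Corollary 1]. It does not assume that $g$ is convex, that the equilibria are isolated or nondegenerate, or that the pattern eventually stops changing.

The analysis of [3, 4] compares $p^\nu$ with its nearest stationary point. That choice creates three tasks, and the use of $\bar p$ removes each of them.

(a) The distance to the comparison point must be bounded by the step length. This is the error bound. Above, $\|z\|$ is never estimated. Only $Hz$ matters, and (10) gives it exactly.

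(b) The comparison points must be shown to have the same cost eventually, which requires a result separating the stationary values. Above, $g(\bar p)=g_\infty$ by continuity.

(c) The first-order term of the expansion must be controlled. Above, it is zero.

The KL route [5–7] establishes an inequality for all subgradients near a stationary point, and must then show that the iterates stay where the inequality is valid. Estimate (11) holds at every iterate with the given pattern, however far it is from $\bar p$, so no localization is needed. We do not even use the fact that $\bar p$ is an equilibrium.

### Asymmetric interferences

Now drop the symmetry assumption. Let $b_{ij}\equiv\max_k\alpha^{ij}_k=\|M^{ij}\|$, and let $B_{\rm low}$ and $B_{\rm upp}$ be the strictly lower and strictly upper triangular parts of the $m\times m$ matrix $[b_{ij}]$. The matrix $(I-B_{\rm low})^{-1}=\sum_{r=0}^{m-1}B_{\rm low}^r$ has nonnegative entries, and therefore so does

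$$\Upsilon\equiv(I-B_{\rm low})^{-1}B_{\rm upp}.$$

Denote its spectral radius by $\rho(\Upsilon)$.

**Theorem 2.** *Assume* (1) *and $\rho(\Upsilon)<1$. The game has exactly one Nash equilibrium $p^*$. For each $\tau\in(\rho(\Upsilon),1)$, there is a norm $\|\cdot\|_w$ such that the IWFA, started at any $p^0\in X$, satisfies*

$$\|p^\nu-p^*\|_w\le\tau\,\|p^{\nu-1}-p^*\|_w\quad\forall\nu\ge1 .$$

*Proof.* For $p,p'\in X$, put $v\equiv p-p'$ and $u\equiv T(p)-T(p')$. Write (5) for each of the two sweeps, taking $y$ to be the output of the other, and add. The result is $\|u^i\|^2\le-(u^i)^T(Lu+Uv)^i$. By the Cauchy–Schwarz inequality,

$$\|u^i\|\le\sum_{j<i}b_{ij}\|u^j\|+\sum_{j>i}b_{ij}\|v^j\|.$$

With $e(v)\equiv(\|v^i\|)_{i=1}^m$, this reads $(I-B_{\rm low})e(u)\le B_{\rm upp}e(v)$. Hence $e(u)\le\Upsilon e(v)$.

Let $\mathbf 1$ be the vector of ones. The series $w\equiv\sum_{r\ge0}\tau^{-r}\Upsilon^r\mathbf 1$ converges to a positive vector, and $\Upsilon w=\tau(w-\mathbf 1)\le\tau w$. Define $\|v\|_w\equiv\max_i\|v^i\|/w_i$. Then

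$$e(u)\le\Upsilon e(v)\le\|v\|_w\,\Upsilon w\le\tau\|v\|_w\,w .$$

So $T$ is a contraction with factor $\tau$ on the nonempty compact set $X$. Banach's fixed-point theorem gives all the assertions. □

This recovers [2, Theorem 2]. The vector estimate is that of Luo and Pang, and weighted maximum norms are standard in this setting [14, 15]. Applying the estimate to two arbitrary points yields existence and uniqueness together with convergence. The uniform P-property and the H-matrix characterizations used in [2, Proposition 2] are then unnecessary.

## 4. CONCLUSIONS

Both parts of the Luo–Pang convergence theorem follow from the waterfilling inequality (5). Under symmetric crosstalk, testing it against the previous iterate gives descent, and testing it against small power transfers gives the linear rate. When $\rho(\Upsilon)<1$, testing it against a second sweep gives a contraction. Beyond elementary analysis and linear algebra, the proofs use only the diagonalization of symmetric matrices and Banach's theorem.

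In the symmetric case, the factor $\theta$ is independent of the noise, the budgets, the masks and the starting point. The constant $C$, and the number of sweeps before (6) takes effect, may depend on all of them. The proof gives no bound on that number, and finding one is a natural next question.
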